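# Static Users Improve Heavy-Traffic Throughput in Long Rings of Small Cells with Directed Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the direction of travel matters in a homogeneous ring of Processor-Sharing cells with static and mobile users. Flow volumes are exponential with a common mean, and mobile users perform nearest-neighbor Markovian walks. The load $\rho$ tends to 1 with fixed class proportions and mobility rates, and the ring has at least $1/(1-\rho)$ cells. We prove a dichotomy. If both classes are present and the walk has a drift, the mean number of users per cell lies between $\ln(1/(1-\rho))$ and a fixed power of this logarithm. If the walk is symmetric, or if all users are mobile, it is at least of order $(1-\rho)^{-1/3}$. On a one-way ring, making a fraction of the users static therefore multiplies the throughput of both classes by a factor that tends to infinity.

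## I. Introduction

In a network of small cells, a moving user can carry an unfinished transfer from a congested cell to an idle one. Olivier and Simonian [1] quantified the resulting gain for static and mobile users. They replaced a homogeneous network by one *representative cell*, fed by its own handover traffic, and tested this reduction on a ring with symmetric routing.

The reduction forgets the routing, so that a one-way ring and a symmetric ring have the same representative cell. The present paper asks whether they have the same performance. In heavy traffic they do not, provided that some users are static. Motion of one class *relative to the other* turns out to balance a long ring far better than mobility alone.

For the representative cell, Simatos and Simonian [2] proved that the occupancy is at most of order $\ln(1/(1-\rho))$. They also asked whether performance improves with the proportion of mobile users. Assuming an asymptotic expansion, Nasri, Simatos and Simonian [3] computed the constant in front of the logarithm, which does decrease with that proportion. For actual networks with a fixed number of cells and mobile users only, stability is established in [4], and heavy-traffic pooling into a single queue in [5].

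To our knowledge, no polylogarithmic bound was known for a one-dimensional network of this kind. We obtain one and determine exactly which nearest-neighbor rings satisfy it. In particular, the question of [2] has a negative answer on long rings with drift. The easier half of the dichotomy is a lower bound with exponent $1/3$, the exponent familiar from one-dimensional wetting [6]. Section II describes the model and Section III gives the results. Proofs are in the Appendix, where borrowed tools are credited as they appear.

## II. Ring Network with Mobility

### A. Markovian model

Consider $I$ cells indexed by $\mathbb Z/I\mathbb Z$. Each shares its capacity $C$ equally among its users. All flow volumes are independent and exponential with mean $\sigma$, and we take $\sigma/C$ as the time unit.

Static and mobile users arrive in each cell according to independent Poisson processes with rates $p\rho$ and $q\rho$, where $0\le p<1$ and $q=1-p$. A mobile user moves from $i$ to $i\pm1$ at rate $\theta_\pm$. Set
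$$\theta=\theta_++\theta_->0,\qquad \nu=\theta_+-\theta_-,\qquad \varepsilon=1-\rho,\qquad L=\ln(1/\varepsilon).$$
By reflection, we assume that the drift $\nu$ is nonnegative. The ring simulated in [1] has $\nu=0$, and a one-way ring has $\nu=\theta$.

Let $N_i=N_i^S+N_i^M$ be the number of static and mobile users in cell $i$. We drop the cell index when it plays no role. In the stationary regime, the mean throughputs are
$$\gamma_S=\frac{Cp\rho}{\mathbb E(N^S)},\qquad \gamma_M=\frac{Cq\rho}{\mathbb E(N^M)},\tag{1}$$
and each cell generates handovers at rate $\theta\,\mathbb E(N^M)$. Positive constants $c$, and the constants in $O(\cdot)$, depend only on $p$ and $\theta_\pm$.

### B. Intensity process

Define the transport operator
$$\mathcal Tg_i=\theta_+(g_{i-1}-g_i)+\theta_-(g_{i+1}-g_i).$$
The *intensity process* $(a_i,b_i)_i$, with $\Lambda_i=a_i+b_i$, evolves between jumps according to
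$$\dot a=p\rho,\qquad \dot b=q\rho+\mathcal Tb.$$
Each cell has an independent rate-1 Poisson clock, whose rings carry independent mean-1 exponential marks $E$. When the clock of cell $i$ rings,
$$(a_i,b_i)\longmapsto(1-E/\Lambda_i)^+(a_i,b_i),\tag{2}$$
with $(0,0)$ left unchanged. This gives a Poisson representation in the sense of [7].

**Proposition II.1.**

*(i) For $\rho<1$, the network is ergodic. Its stationary law is that of conditionally independent Poisson variables $N_i^S,N_i^M$ with means $a_i,b_i$, where $(a,b)$ follows a rotation-invariant stationary law of the intensity process. Uniformly in $I$,*
$$\mathbb E(\Lambda^2)=O(\varepsilon^{-2}),\qquad \mathbb E(N)=\mathbb E(\Lambda)\ge L.\tag{3}$$

*(ii) Let $(a,b)$ and $(a',b')$ use the same clocks and marks, with loads $\rho\le\rho'$. Then $\sum_i[(a_i-a_i')^++(b_i-b_i')^+]$ is nonincreasing in time.*

The proof is in Appendix A.

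## III. Impact of the Direction of Travel

### A. Heavy-traffic dichotomy

**Theorem III.1.** *There is an absolute constant $K$ with the following property. Fix $p\in[0,1)$ and $\theta_\pm\ge0$ with $\theta>0$. There exist $c,\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0)$ and all $I\ge1/\varepsilon$:*

*(i) if $p>0$ and $\nu\ne0$, then $L\le\mathbb E(N)\le L^K$;*

*(ii) if $p=0$ or $\nu=0$, then $\mathbb E(N)\ge c\,\varepsilon^{-1/3}$.*

The proof is in Appendix B. The condition on $I$ in (i) is optimal up to powers of $L$, since comparison with a pooled M/M/1 queue gives $\mathbb E(N)\ge\rho/(I\varepsilon)$. Together with (1), the theorem yields the following.

**Corollary III.1.** *Under the same assumptions, let $\nu\neq0$ and $0<p<1$. Compare the network with the ring of the same size, load and mobility rates in which all users are mobile. Both $\gamma_S$ and $\gamma_M$ exceed the throughput of that ring by a factor of at least $c\,\varepsilon^{-1/3}L^{-K}$. The handover rate is smaller by at least the same factor.*

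### B. Role of static users

We first describe the mechanism informally. Suppose that the intensities lie near a large level $h$, and put
$$Z=qa-pb,\qquad f=a/\Lambda=p+Z/\Lambda.$$
Then $b=q\Lambda-Z$. Since the mobile intensity $b$ drifts past the static intensity $a$, their fluctuations are almost uncorrelated. Processor Sharing reacts nonlinearly to these fluctuations. As a result, the effective flow along the ring is, up to an additive constant, $\nu F(\Lambda)$ with
$$F(x)=qx+\frac{c_0}{2\sqrt x},\qquad c_0=q^2\sqrt{2p/\theta}.\tag{4}$$
This flow is strictly convex exactly when $p\nu>0$. Regions with different loads then travel at different speeds and absorb one another, as in the Burgers equation.

The effect is weak, but it acts at every large scale. It keeps a flat profile nearly flat for long enough that the spare capacity lowers it everywhere. The rigorous statement is as follows.

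**Proposition III.1.** *There is an absolute constant $K_0$ with the following property. Fix $0<p<1$ and $\theta_\pm$ with $\nu>0$. Let $\varepsilon$ be small enough, $I\ge1/\varepsilon$ and $L^{K_0}\le h\le\varepsilon^{-2}$. There exist $\varepsilon'\in(0,\varepsilon]$ and $T>0$ such that the intensity process with load $1-\varepsilon'$, started from $(ph,qh)$ in every cell, satisfies*
$$\mathbb E\big[(a_0(T)-p(h-1))^++(b_0(T)-q(h-1))^+\big]\le\varepsilon^2.\tag{5}$$

The proof occupies Appendices C–G.

## IV. Conclusion

For long rings in heavy traffic with a common exponential flow volume, we have shown that: **(i)** networks with the same representative cell can have polylogarithmic or at least polynomial occupancy; **(ii)** the first case occurs exactly when the mobile users drift and static users are present; **(iii)** a larger proportion of mobile users can worsen throughput and handover rate together.

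These results are asymptotic. The exponent $K$ given by the proof is large, and we make no numerical claim for small rings or moderate loads. The best value of $K$ and the case of distinct mean volumes remain open.

## V. Appendix

### A. Proof of Proposition II.1

Realize service by removing a uniformly chosen user, if there is one, at each ring of a cell's clock. Between rings, independent Poisson populations remain so, and their means follow the stated differential equations.

At a ring in cell $i$, represent its users as the points in $[0,\Lambda_i]$ of a unit Poisson process on $\mathbb R_+$, with independent class labels. Remove the first point, whose position $E$ is exponential. Given $E$, the remaining populations are independent Poisson variables with means (2). The Poisson representation is thus preserved in time.

Let $U=a^2/p+b^2/q$ and $V=a^3/p^2+b^3/q^2$, omitting the first terms if $p=0$. Then $\Lambda^2\le U\le V/\Lambda$ and $V=O(\Lambda^3)$. Transport does not increase $\sum_iV_i$, by convexity. Since $((1-x)^+)^3\le1-3x+3x^2$ for $x\ge0$, the drift of $\sum_iV_i$ is at most
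$$\sum_i\left(3\rho U_i-3V_i/\Lambda_i+6V_i/\Lambda_i^2\right)\le\sum_i\left(-3\varepsilon\Lambda_i^2+O(\Lambda_i)\right).$$
Starting from zero, the time averages of $\mathbb E(\Lambda_0^2)$ are therefore $O(\varepsilon^{-2})$. The process is Feller, so a limit of its time-averaged laws is stationary. This limit is rotation invariant and obeys the same bound.

Its Poisson mixture is stationary for the irreducible, nonexplosive network, which is hence ergodic. Flow balance gives $\mathbb P(N=0)=\varepsilon$. Thus $\varepsilon=\mathbb E(e^{-\Lambda})\ge e^{-\mathbb E(\Lambda)}$, which proves (i).

For (ii), the map (2) preserves the coordinatewise order, and the sum of its coordinates is $(\Lambda-E)^+$. Comparing the images of $x\vee x'$ and $x'$, as in [8], shows that it does not increase $\|(x-x')^+\|_1$. The same holds between jumps, because $e^{t\mathcal T}$ is doubly stochastic and $\rho\le\rho'$. ∎

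### B. Proof of Theorem III.1

**(I) Case (i).** The lower bound is (3). Under the stationary law, set
$$\psi(h)=\mathbb E[(a_0-ph)^++(b_0-qh)^+].$$
Couple the stationary process with the process of Proposition III.1. Proposition II.1(ii), rotation invariance and (5) give
$$\psi(h-1)\le\psi(h)+\varepsilon^2,\qquad L^{K_0}\le h\le\varepsilon^{-2}.$$
Moreover $\psi(h)\le\mathbb E(\Lambda^2)/(pqh)$, so $\psi(\lfloor\varepsilon^{-2}\rfloor)=O(1)$. Summing over the integers $h$ gives $\psi(\lceil L^{K_0}\rceil)=O(1)$. Hence $\mathbb E(N)\le L^{K_0}+O(1)$, and we take $K=K_0+1$.

**(II) Case (ii).** Fix a nonzero $C^2$ function $\varphi:\mathbb R\to[0,1]$ supported in $[-1,1]$. Put $h=\mathbb E(N)$ and $\ell=\varepsilon^{-2/3}$. Let $\varphi_i(t)=\varphi((i-\nu t)/\ell)$, periodized on the ring.

For the stationary network, let $Y=\sum_i\varphi_iN_i$ and $A=3\ell h$. Then $A\ge\max(1,\mathbb E Y)$, so $\mathbb E(e^{-Y/A})\ge e^{-1}$.

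The drift of $Y$ due to handovers and to the time dependence of $\varphi_i$ is
$$-\frac\nu\ell\sum_i\varphi'\Big(\frac{i-\nu t}{\ell}\Big)N_i^S+O(\ell^{-2})\,\widetilde N,$$
where $\widetilde N$ counts the users within distance $\ell+1$ of $\nu t$. The first term vanishes because $p\nu=0$.

Use $e^{-x}-1\ge-x+x^2/3$ for arrivals, where $0\le x\le1$, and $e^{-x}-1\ge-x$ for all other transitions. The drift of $e^{-Y/A}$ is then at least
$$e^{-Y/A}\frac{\rho}{3A^2}\sum_i\varphi_i^2-\frac1A\sum_i\varphi_i\mathbf 1_{N_i=0}-\frac{O(\ell^{-2})}{A}\widetilde N.$$
Since $e^{-Y/A}$ is bounded, its expected drift has long-run average zero. Therefore $\ell/A=O(\varepsilon\ell+h/\ell)$. This reads $1=O(h\varepsilon^{1/3}+h^2\varepsilon^{2/3})$, so $h\ge c\,\varepsilon^{-1/3}$. ∎

### C. Set-up for Proposition III.1

From now on, $p,q,\nu>0$. Set
$$\eta=h^{-0.01},\qquad R=\lceil h^{1.06}\rceil,\qquad \varepsilon'=\begin{cases}\varepsilon&\text{if } I<h^{5/4},\\ \min(\varepsilon,h^{-2})&\text{if } I\ge h^{5/4},\end{cases}\qquad T=\frac{\eta h}{\varepsilon'}.$$
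Then $T\le\varepsilon^{-6}$ and $T/I\le h^{7/4}$. By the maximum principle, $a,b\le h+T$ on $[0,T]$.

**Ring size.** It suffices to treat $I\le I_0=\lceil\varepsilon^{-7}\rceil$. Indeed, couple a larger ring with the ring of size $I_0$, using the same clocks and marks in the cells $|i|\le d=\lfloor I_0/3\rfloor$. The distance
$$\Sigma=\sum_{|i|\le d}2^{-|i|}\big(|a_i-a_i'|+|b_i-b_i'|\big)$$
does not increase at jumps. Between jumps, $\dot\Sigma\le\theta\Sigma+\theta2^{-d}(h+T)$. Hence $\Sigma(T)\le2^{-d}(h+T)e^{\theta T}$. This is *negligible*, meaning $O(\varepsilon^A)$ for every $A$. For $I\le I_0$, we shall show that the left side of (5) is also negligible.

**Stopping time.** Put
$$h_t=h-\varepsilon't,\qquad n=\Lambda-h_t,\qquad y=(a-ph_t,\ b-qh_t)^{\mathsf T},$$
$$\tau=T\wedge\inf\{t:\max_i|n_i(t)|>\eta h\}.$$
Outside an event of negligible probability, all marks before $T$ are at most $L^2$. In that case $|\Lambda-h|\le3\eta h$ on $[0,\tau]$, and the positive part in (2) is inactive there.

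We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le L^kY$ outside an event of negligible probability, simultaneously for all positions and all times $t\le\tau$ under consideration. The exponent $k$ is always absolute and independent of $K_0$. We choose $K_0$ large compared with the finitely many exponents that occur.

**Noise.** Let $W_i(t)+t$ be the sum of the marks of cell $i$ up to time $t$, and $W_i'(t)+2t$ the sum of their squares. Both $W_i$ and $W_i'$ are martingales. For predictable integrands $H_j$ and deterministic $Y$,
$$H_j\prec Y\ \text{ and }\ \sum_j\int H_j^2\,ds\prec Y^2\quad\Longrightarrow\quad\sum_j\int H_j\,dW_j\prec Y,\tag{6}$$
and likewise with $W'$. To see this, discard the marks above $L^2$, which changes the compensators negligibly. Then stop when a bound on $H$ fails, and apply Bernstein's maximal inequality for martingales.

Our integrands also depend on a terminal time and position. Their Lipschitz constants in these parameters are polynomial in $1/\varepsilon$, as are $I$, $T$ and the total variation of the noise. A union bound over a polynomially fine grid therefore makes (6) uniform in them.

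### D. Linear estimates

Let $\mathsf Sg_i=g_{i+1}$ and $\nabla g_i=g_i-g_{i-1}$. Let $P_t$ be the kernel of $e^{t\mathcal T}$ on $\mathbb Z$. We use the standard bounds $\|P_t\|_\infty+\|\nabla P_t\|_1=O((1+t)^{-1/2})$ and, since $\nu>0$, $P_t(0)\le e^{-ct}$.

Write $\mathbf z=(q,-p)$ and $\mathbf e=(1,-1)^{\mathsf T}$, so that $Z=\mathbf zy$. For $m\in[h/2,2h]$, let $\mathbf P_t$ be the matrix kernel generated by $\operatorname{diag}(0,\mathcal T)-\mathbf e\mathbf z/m$. The dynamics up to $\tau$ are
$$dy=\big[\operatorname{diag}(0,\mathcal T)\,y-\mathbf eZ/\Lambda\big]dt-(f,1-f)^{\mathsf T}dW.\tag{7}$$
With $g^m=Z/m-Z/\Lambda$, Duhamel's formula gives
$$y(t)=\mathbf P_{t-t_0}*y(t_0)+\int_{t_0}^t\mathbf P_{t-s}*\big[\mathbf e\,g^m\,ds-(f,1-f)^{\mathsf T}dW\big].\tag{8}$$
Finally, put $\omega(t)=\min(1,\sqrt{h/t})$ and decompose
$$\mathbf P_t=\operatorname{diag}(e^{-qt/m}\delta_0,\ e^{-pt/m}P_t)+\mathbf P_t'.$$

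**Lemma V.1.** *Uniformly in $m\in[h/2,2h]$, $t>0$ and $d\in\mathbb Z$,*
$$\|\mathbf P_t'\|_\infty+\|\nabla\mathbf P_t'\|_1=O(1/h),\tag{9}$$
$$\|(\mathsf S^d-1)\mathbf P_t\|_1=O\big(|d|(ht)^{-1/2}+e^{-ct/h}\big),\tag{10}$$
$$\|\mathbf z\mathbf P_t\|_1+\|\mathbf P_t\mathbf e\|_1=O(\omega(t)).\tag{11}$$

*Proof.* The kernel $\mathbf P_t$ describes a walker whose class is redrawn with law $(p,q)$ at rate $1/m$, and who moves only while mobile. Condition on $k$ redraws, with $j$ of the $k+1$ periods mobile. The law $\pi$ of the displacement depends only on $(k,j)$, and $\mathbf P_t'$ collects the cases $1\le j\le k$. In these cases, the time spent mobile has the unimodal density
$$\kappa(s)=\frac kt\binom{k-1}{j-1}(s/t)^{j-1}(1-s/t)^{k-j}\le\frac kt.$$
Since $\pi=\int\kappa(s)P_s\,ds$ and $\mathcal TP_s=\partial_sP_s$, integration by parts gives $\|\mathcal T\pi\|_1\le2\max\kappa$. The identity $\mathcal T=-(\theta_+-\theta_-\mathsf S)\nabla$ then yields
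$$\|\pi\|_\infty\le\|\nabla\pi\|_1\le2\nu^{-1}\max\kappa.$$
As $k$ has mean $t/m$, this proves (9).

Outside an event of probability $O(e^{-ct/h})$, both $j$ and $k+1-j$ are positive and of order $t/h$. Then $\max\kappa=O(\sqrt k/t)$, which proves (10).

Changing the first or last class shifts the binomial variable $j$ by one. This changes its law by $O((1+k)^{-1/2})$ in total variation. Thus $\mathbf P_t=(p,q)^{\mathsf T}(1,1)\,\pi_t+O(\omega(t))$ in $\ell^1$, for some probability $\pi_t$. This proves (11). ∎

The $\ell^1$ bounds remain true after periodization on the ring.

**Lemma V.2.** *We have $Z\prec h^{1/2}$. For $\ell\ge h$, the oscillation of $y$ on any space-time box of side $\ell$ is $\prec\ell h^{-1/2}$. If $I\ge R$, the average of $f-p$ over any $R$ consecutive cells is $\prec R/h^2$.*

*Proof.* Use (8) with $m=h$ and $t_0=0$. We have $g^h=O(\eta|Z|/h)$ and $\int_0^T\omega^2=O(hL)$. The semigroup property and (11) give $\|\mathbf z\mathbf P_t\mathbf e\|_1=O(\omega^2)$. By (6),
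$$\sup|Z|\le O_\prec(h^{1/2})+O(\eta L)\sup|Z|.$$
Since $\eta L\to0$, the first claim follows.

For $|d|\le\ell$, the $\ell^1$ norms of $(\mathsf S^d-1)\mathbf P_t$ and $(\mathsf S^d-1)\mathbf P_t\mathbf e$ are $O(\omega\ell/h)$ and $O(\omega^2\ell/h)$. So (8) gives the bound on spatial increments. By (7), the first coordinate of $y$ changes by $O_\prec(\ell h^{-1/2}+\ell^{1/2})$ in time $\ell$. The relation $\mathbf zy=Z$ transfers this bound to the second coordinate.

Let $\langle\cdot\rangle$ denote an average over $R$ consecutive cells. The oscillation bound gives
$$\langle g^h\rangle=O(\eta/h)\langle Z\rangle+O_\prec(R/h^2).$$
The averaged kernel $\langle\mathbf z\mathbf P_t\rangle$ has squared $\ell^2$ norm $O(\omega^2/R)$. Repeating the first argument yields $\langle Z\rangle\prec R/h$. Using the oscillation bound again, $\langle Z/\Lambda\rangle\prec R/h^2$. ∎

### E. Local averages

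Assume that $I\ge h^{5/4}$. Define
$$\Gamma(g)_i=\theta_+(g_{i-1}-g_i)^2+\theta_-(g_{i+1}-g_i)^2,$$
so that $2g\mathcal Tg=\mathcal T(g^2)-\Gamma(g)$. Put
$$X=\Gamma(b)-2q^2+c_0\Lambda^{-1/2}.$$
The next lemma is a quantitative replacement lemma, in the spirit of hydrodynamic limits [9]. It produces the nonlinear term in (4).

**Lemma V.3.** *We have $X\prec h^{1/2}$. The average of $X$ over any $R$ consecutive cells and any interval $[kR,(k+1)R]\subset[R,\tau]$, $k\in\mathbb N$, is $\prec h^{-0.53}=\eta^3h^{-1/2}$.*

*Proof.* Fix a block $\mathcal B$ of $R$ cells and a multiple $t_0$ of $R$. Let $m$ be the value of $\Lambda(t_0)$ in one cell of $\mathcal B$, and condition on the past at $t_0$. We consider times $t_0\le t\le(t_0+2R)\wedge\tau$.

Over this period the kernels have negligible mass beyond distance $LR\ll I$, so we may compute as on $\mathbb Z$. Within distance $2LR$ of $\mathcal B$, Lemma V.2 and $\varepsilon'R\le1$ give
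$$\Lambda-m\prec h^{0.56},\qquad g^m\prec h^{-0.94}.$$

**(I) Decomposition.** In (8), write $y=y^*+(\xi,\zeta)^{\mathsf T}$, where $y^*=\mathbf P_{t-t_0}*y(t_0)$. Subtract a spatial constant from $y(t_0)$ and apply (10) once or twice. For $t\ge t_0+R$, this gives
$$\nabla y^*\prec h^{-0.44},\qquad\nabla^2y^*\prec h^{-1.44}.\tag{12}$$
Next write $\xi=\xi^0+\xi'$ and $\zeta=\zeta^0+\zeta'$, where
$$\xi^0_i=-\int_{t_0}^te^{-q(t-s)/m}f_i\,dW_i,\qquad \zeta^0_i=-\sum_j\int_{t_0}^te^{-p(t-s)/m}P_{t-s}(i-j)(1-f_j)\,dW_j.$$
By (6), $\xi^0\prec h^{1/2}$ and $\zeta^0\prec h^{1/4}$. Also by (6), the average of $\xi^0$ over $r$ cells is $\prec(h/r)^{1/2}$.

The remainders consist of the noise integrated against $\mathbf P'$ and of the forcing $g^m$. By (6) and (9),
$$\xi',\zeta'\prec(R/h)^{1/2}+Rh^{-0.94}=O(h^{0.12}),$$
$$\nabla\zeta'\prec R^{1/2}/h+(R/h+h^{1/2})h^{-0.94}=O(h^{-0.44}).$$
In particular, $\nabla b\prec h^{1/4}$ for $t\ge t_0+R$. The same bound holds for $t\le R$, since $y^*=0$ when $t_0=0$. This proves $X\prec h^{1/2}$.

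**(II) Second moments.** Let $\langle\cdot\rangle$ be the average over $\mathcal B$. We claim that, for $t\ge t_0+R$,
$$\langle\xi\zeta\rangle\prec h^{0.47},\qquad\langle\zeta^2\rangle=q^2\sqrt{\frac m{2\theta p}}+O_\prec(h^{0.47}).\tag{13}$$
The terms $\xi'\zeta$ and $\zeta^2-(\zeta^0)^2$ are $\prec h^{0.37}$. Cut $\mathcal B$ into intervals with lengths of order $h^{1/3}$, and freeze $\zeta'$ on each. This gives
$$\langle\xi^0\zeta'\rangle\prec h^{1/3+0.12}+h^{1/2+1/3-0.44}=O(h^{0.47}).$$

It remains to treat $\langle\xi^0\zeta^0\rangle$ and $\langle(\zeta^0)^2\rangle$. Keep $t$ fixed in the kernels, regard $\xi^0$ and $\zeta^0$ as martingales in the upper integration limit, and apply the product rule. In both cases, the coefficient $H_j(s)$ of $dW_j(s)$ satisfies
$$R\max_j|H_j(s)|+\sum_j|H_j(s)|\prec h^{1/2}e^{-c(t-s)/h}.$$
By (6), the resulting integrals are $\prec hR^{-1/2}\le h^{0.47}$.

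The covariation of $\xi_i^0$ and $\zeta_i^0$ is $\prec1$, because $P_s(0)\le e^{-cs}$. Since $f-p\prec h^{-1/2}$, estimate (6) for $W'$ shows that the quadratic variation of $\zeta_i^0$ equals, up to $O_\prec(1)$,
$$2q^2\int_0^\infty e^{-2ps/m}\|P_s\|_2^2\,ds=\frac{q^2}{2\pi}\int_{-\pi}^{\pi}\frac{dk}{p/m+\theta(1-\cos k)}=\frac{q^2}{\sqrt{(p/m)^2+2\theta p/m}}.$$
Here we used that the part $s>R$ of the integral is negligible. This proves (13).

**(III) Energy balance.** We have
$$d\zeta=\big[(q\xi-p\zeta)/m-g^m+\mathcal T\zeta\big]dt-(1-f)\,dW.$$
Consequently,
$$d(\zeta^2)=\Big[\frac{2\zeta(q\xi-p\zeta)}m-2\zeta g^m+\mathcal T(\zeta^2)-\Gamma(\zeta)+2(1-f)^2\Big]dt-2\zeta_-(1-f)\,dW+(1-f)^2dW'.$$
Average this identity over $\mathcal B\times[t_0+R,t_0+2R]$.

- The terms $d(\zeta^2)$ and $\mathcal T(\zeta^2)$ telescope and contribute $O_\prec(h^{1/2}/R)=O_\prec(h^{-0.56})$.
- The martingales contribute $O_\prec(h^{1/4}/R)$, and $\zeta g^m\prec h^{-0.69}$.
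- By Lemma V.2, $2(1-f)^2$ averages to $2q^2+O_\prec(h^{-0.94})$.
- By (13), the first term averages to $-c_0m^{-1/2}+O_\prec(h^{-0.53})$.

Hence $\Gamma(\zeta)$ averages to $2q^2-c_0m^{-1/2}+O_\prec(h^{-0.53})$.

Finally, $\nabla b-\nabla\zeta$ is the second coordinate of $\nabla y^*$. By (12), with a summation by parts in the cross term, replacing $\Gamma(\zeta)$ by $\Gamma(b)$ changes the average by $O_\prec(h^{-0.88})$. Replacing $m^{-1/2}$ by $\Lambda^{-1/2}$ costs $O_\prec(h^{-0.94})$. ∎

### F. A bound for the Burgers equation

Write $\partial=\partial_x$. The next lemma is a viscous version of the logarithmic velocity bound of Khanin, Khmelev and Sobolevskii [10]. Its proof adapts their comparison of average velocities over geometric time scales.

**Lemma V.4.** *Let $\beta,D,\delta>0$, and let $v(t)$ be continuous. Let $w$ and $e$ be periodic and smooth in $x$. Assume that $w$ and its $x$-derivatives are continuous and piecewise $C^1$ in $t$, and that $e$ and its $x$-derivatives are piecewise continuous in $t$. If*
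$$\partial_tw+v\,\partial w+\partial(\beta w^2+e)=D\,\partial^2w,\qquad w(\cdot,0)=0,\qquad|e|\le\delta,$$
*then $|w(x,t)|\le C_0\sqrt{\delta/\beta}\,\ln(2+\beta\delta t/D)$ for an absolute constant $C_0$.*

*Proof.* A moving frame removes $v$. We then use the Cole–Hopf transformation
$$Y=\exp\Big(-\frac\beta D\int_0^t(D\,\partial w-\beta w^2-e)\,ds\Big).$$
It satisfies $w=-(D/\beta)\,\partial\ln Y$ and $\partial_tY=D\partial^2Y+(\beta/D)eY$. After rescaling, it suffices to prove $|\partial\ln Y|=O(\ln(2+t))$ when
$$\partial_tY=\tfrac12\partial^2Y+UY,\qquad|U|\le1,\qquad Y(\cdot,0)=1.$$

Fix $(x,t)$. Let $\mathbb Q$ be the law of a Brownian motion $B$ reweighted by $\exp\int_0^tU(x+B_s,t-s)\,ds$. By the Feynman–Kac formula, the normalizing constant is $Y(x,t)$. Put $A(s)=\mathbb E_{\mathbb Q}(B_s)/s$. The Markov property and Gaussian integration by parts give $A(s)\to\partial\ln Y(x,t)$ as $s\to0$.

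Let $\Delta=B_s-B_{2s}/2$. Given the path after time $2s$, the $\mathbb Q$-law of $\Delta$ has density between $e^{-4s}$ and $e^{4s}$ with respect to $\mathcal N(0,s/2)$. For $s\le1$, this gives $|\mathbb E_{\mathbb Q}\Delta|=O(s^{3/2})$. For $s\ge1$, Jensen's inequality gives $\exp(\mathbb E_{\mathbb Q}\Delta^2/(2s))\le\sqrt2\,e^{4s}$, so $\mathbb E_{\mathbb Q}|\Delta|=O(s)$. Hence
$$|A(s)-A(2s)|=O(\min(1,\sqrt s)).$$
The density of $\mathbb Q$ is at most $e^{2t}$, so the same use of Jensen's inequality gives $A(1+t)=O(1)$. Summing over $s=2^{-j}(1+t)$, $j\ge1$, concludes. ∎

### G. Proof of Proposition III.1

We shall prove that
$$n\prec\eta^{3/2}h.\tag{14}$$
This suffices. Indeed, for $K_0$ large, (14) gives $|n|\le\eta h/4$ on $[0,\tau]$, which forces $\tau=T$. Then $\Lambda(T)\le h-3\eta h/4$. Since $Z\prec h^{1/2}$, we obtain $a(T)\le p(h-1)$ and $b(T)\le q(h-1)$ outside an event of negligible probability. As $a,b\le h+T$ always, the left side of (5) is negligible.

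Let a bar denote the average over the whole ring. By (6),
$$\bar n=-\bar W\prec h^{7/8}.$$
If $I<h^{5/4}$, Lemma V.2 gives $n-\bar n\prec h^{3/4}$, and (14) follows. We now assume that $I\ge h^{5/4}$, so that $\varepsilon'\le h^{-2}$.

**(I) An identity for the flow.** A jump preserves $f$, and $b^2-a^2=(1-2f)\Lambda^2$. Therefore
$$d(b^2-a^2)=\big[2Z+2(1-2f)+\mathcal T(b^2)-\Gamma(b)+O(\varepsilon'h)\big]dt-2(b-a)_-\,dW+(1-2f)\,dW'.$$
We also have
$$da=(p-p\varepsilon'-f)\,dt-f\,dW,\qquad d\Lambda=(\mathcal Tb-\varepsilon')\,dt-dW.$$
Define
$$\Psi=\tfrac12(b^2-a^2)-2a-(q-p)(h\Lambda-\tfrac12h^2)=\tfrac12(q-p)(\Lambda-h)^2-\Lambda Z-2a,$$
$$\Phi=\tfrac12(b-qh)^2-phZ.$$
Both are $\prec\eta^2h^2$. Combining the three differentials gives
$$d\Psi=\big[Z+q-p+pqh\,\mathcal T\Lambda+\mathcal T\Phi-\tfrac12\Gamma(b)+O(1/h)\big]dt+d\mathcal M,\tag{15}$$
where $d\mathcal M_i=O(h)\,dW_i+O(1)\,dW_i'$ has predictable coefficients.

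Use (15) to eliminate $Z$ from $dn=\mathcal T(q\Lambda-Z)\,dt-dW$. Express $\Gamma(b)$ through $X$, and expand
$$F(\Lambda)=F(h_t)+F'(h_t)\,n+\tfrac12F''(h)\,n^2+O(\eta^3h^{-1/2}).$$
Since $\mathcal T$ annihilates constants, we obtain
$$dn=\big[F'(h_t)\mathcal Tn+pqh\,\mathcal T^2n+\tfrac12F''(h)\mathcal T(n^2)\big]dt+\mathcal T\big[(e_1-\tfrac12X+\mathcal T\Phi)\,dt-d\Psi+d\mathcal M\big]-dW,\tag{16}$$
with $e_1\prec\eta^3h^{-1/2}$.

**(II) Passage to the circle.** Regard all fields as step functions on $\mathbb R/I\mathbb Z$. Then $\mathcal Tg=-\nu\,\partial(\chi*g)$, where
$$\chi=(\theta_+\mathbf 1_{[0,1]}-\theta_-\mathbf 1_{[-1,0]})/\nu$$
has integral 1. Set
$$v(t)=\nu F'(h_t),\qquad D=pq\nu^2h,\qquad\beta=\tfrac12\nu F''(h)=\tfrac3{16}\nu c_0h^{-5/2}.$$
The coefficient $D$ is a Taylor dispersion coefficient [11]. In the sense of distributions, (16) becomes
$$d(n-\bar n)=\big[-v\,\partial n+D\,\partial^2n-\beta\,\partial(\chi*n^2)\big]dt+d\mathcal E,\tag{17}$$
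where
$$\begin{aligned}d\mathcal E={}&\big[F'(h_t)(\mathcal T+\nu\partial)n+pqh(\mathcal T^2-\nu^2\partial^2)n\big]dt\\&+\mathcal T\big[(e_1-\tfrac12X+\mathcal T\Phi)\,dt-d\Psi+d\mathcal M\big]-d(W-\bar W).\end{aligned}$$

**(III) Removing the forcing.** As in [12], we subtract the solution of a linear equation. We give that equation an artificial damping $u|\partial|$, with $u=\eta h^{-3/2}$. Let $G_{s,t}$ be the periodic kernel with Fourier multiplier
$$\exp\Big(-\tfrac12R^2k^2-(t-s)(Dk^2+u|k|)-\mathrm ik\int_s^tv\Big),$$
and put $z(t)=\int_0^tG_{s,t}*d\mathcal E(s)$.

The kernel $G=G_{s,t}$ is the periodization of a shifted convolution of a Gaussian density and a Cauchy density. Set $\ell=R+\sqrt{D(t-s)}+u(t-s)$. Differentiating the wider factor gives
$$\|\partial^jG\|_1=O(\ell^{-j})\quad(j\le4),\qquad\|\partial_s\partial G\|_1=O(\ell^{-2}).$$
The last bound uses $v,u=O(1)$ and $D=O(\ell)$.

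A periodic function with mean zero is bounded by its total variation. Hence $\|G-1/I\|_2^2=O(\ell^{-1})$ and $\|\partial G\|_2^2=O(\ell^{-3})$. With $J_j=\int_0^t\ell^{-j}ds$, we have
$$J_1=O(L/u),\qquad J_2=O(L/h),\qquad J_3\le J_2/R.$$

We now bound each contribution to $z$.

- The first line of $d\mathcal E$ gives $O_\prec(\eta h(J_2+hJ_3))=O_\prec(1)$, by Taylor's formula applied to $G$.
- The term $e_1$ gives $O_\prec(\eta^3h^{-1/2}J_1)=O_\prec(\eta^2h)$.
- The term $\Phi$ gives $O_\prec(\eta^2h^2J_2)=O_\prec(\eta^2h)$.
- After integration by parts in time, $\Psi$ gives $O_\prec(\eta^2h^2(R^{-1}+J_2))=O_\prec(\eta^2h)$.
- By (6), $\mathcal M$ gives $O_\prec(1)$ and $W-\bar W$ gives $O_\prec(u^{-1/2})=O_\prec(h^{0.755})$.
- For $X$, we use Lemma V.3. Discarding $[0,R]$ and the last incomplete time interval costs $O_\prec(h^{1/2})$. Next replace $X$ by its sliding average over $R$ cells, and replace $\mathcal TG$ by its time average on each interval $[kR,(k+1)R]$. This costs $O_\prec(Rh^{1/2}J_2)=O_\prec(h^{0.56})$. What remains is $O_\prec(\eta^3h^{-1/2}J_1)=O_\prec(\eta^2h)$.

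Altogether, $z\prec\eta^2h$.

Let $\mathcal H$ be the periodic Hilbert transform, so that $|\partial|=\partial\mathcal H$. Splitting its kernel at a distance $r\le1$ gives
$$\|\mathcal Hz\|_\infty=O\big(r\|\partial z\|_\infty+\|z\|_\infty\ln(I/r)\big).$$
Since $\|\partial z\|_\infty$ is polynomially bounded in $1/\varepsilon$, we may take $r$ to be a fixed power of $\varepsilon$. Thus $\mathcal Hz\prec\eta^2h$ as well.

**(IV) The remaining equation.** Let $\phi=G_{t,t}$, the Gaussian kernel of width $R$, and set $w=\phi*n-\bar n-z$. The jumps cancel, so $w$ has the regularity required in Lemma V.4, and $w(\cdot,0)=0$. By (17),
$$\partial_tw+v\,\partial w+\partial(\beta w^2+e)=D\,\partial^2w,\qquad e=\beta(\phi*\chi*n^2-w^2)-u\,\mathcal Hz.$$

Lemma V.2 and the bounds on $\bar n$ and $z$ give $n(x')-w(x)\prec\eta^2h$ whenever $|x'-x|\le LR$. The kernel $\phi*\chi$ has integral 1, bounded $L^1$ norm and negligible mass beyond that distance. Since $n\prec\eta h$, it follows that $\phi*\chi*n^2-w^2\prec\eta^3h^2$. Therefore
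$$e\prec\beta\eta^3h^2+u\eta^2h=O(\eta^3h^{-1/2}).$$
Applying Lemma V.4 pathwise on $[0,\tau]$ gives
$$w\prec\sqrt{\eta^3h^{-1/2}/\beta}=O(\eta^{3/2}h).$$
Together with $n-w\prec\eta^2h$, this proves (14). ∎

## References

[1] P. Olivier and A. Simonian, "User performance in small cells networks with inter-cell mobility," arXiv:1605.08353.

[2] F. Simatos and A. Simonian, "Mobility can drastically improve the heavy traffic performance from 1/(1−ρ) to −log(1−ρ)," arXiv:1909.04383.

[3] R. Nasri, F. Simatos and A. Simonian, "Singular perturbation for a two-class Processor-Sharing queue with impatience," arXiv:2105.02607.

[4] F. Simatos and D. Tibi, "Spatial homogenization in a stochastic network with mobility," arXiv:0807.1205.

[5] S. Borst and F. Simatos, "A stochastic network with mobile users in heavy traffic," arXiv:1202.2881.

[6] H. Hinrichsen, R. Livi, D. Mukamel and A. Politi, "A model for nonequilibrium wetting transitions in two dimensions," arXiv:cond-mat/9706031.

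[7] C. W. Gardiner and S. Chaturvedi, "The Poisson representation. I. A new technique for chemical master equations," *J. Stat. Phys.* 17, 1977.

[8] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.* 78, 1980.

[9] C. Kipnis and C. Landim, *Scaling Limits of Interacting Particle Systems*, Springer, 1999.

[10] K. Khanin, D. Khmelev and A. Sobolevskii, "A blow-up phenomenon in the Hamilton–Jacobi equation in an unbounded domain," arXiv:math/0312395.

[11] G. I. Taylor, "Dispersion of soluble matter in solvent flowing slowly through a tube," *Proc. R. Soc. Lond. A* 219, 1953.

[12] G. Da Prato and A. Debussche, "Two-dimensional Navier–Stokes equations driven by a space-time white noise," *J. Funct. Anal.* 196, 2002.
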